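# DIXON'S AND POWELL'S THEOREMS WITH INEXACT LINE SEARCHES: AN OBSTRUCTION, AND A MODIFICATION THAT CONVERGES SUPERLINEARLY ON SMOOTH STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nazareth found search directions that make the iterates and BFGS matrices of a Broyden class method independent of the Broyden parameters, even with inexact line searches. We show that his directions are forced whenever they are nonzero. In $n\ge3$ variables, one inexact search can prevent convergence of any such method that updates with true differences at every step. We then replace gradients by interpolated gradients. Independence is kept for all real parameters. For strongly convex functions with bounded Lipschitz Hessian, the new method converges from any start, and does so superlinearly unless a search line contains the minimizer. If the trial step lengths are bounded above and away from zero, the R-order is then at least $2^{1/n}$ per iteration and $2^{1/(n+2)}$ per gradient evaluation.

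## 1. Introduction

Let $f$ be a function on $R^n$, $n\ge2$, with gradient $g$. We wish to minimize it using the updates of Broyden, 1970. From a symmetric matrix $H_k$, a pair $(s_k,y_k)$ with $y_k^Ts_k\ne0$, and a real parameter $\beta_k$, these updates form

$$H_{k+1}=\bar H_{k+1}+\beta_kw_kw_k^T, \tag{1.1a}$$

$$\bar H_{k+1}=M_kH_kM_k^T+\rho_ks_ks_k^T, \tag{1.1b}$$

$$w_k=M_kH_ky_k, \tag{1.1c}$$

where $\rho_k=1/y_k^Ts_k$ and $M_k=I-\rho_ks_ky_k^T$. Thus $\bar H_{k+1}$ is the BFGS update of $H_k$. We put $\bar H_1=H_1>0$. The usual pair consists of the *true differences* $x_{k+1}-x_k$ and $g(x_{k+1})-g(x_k)$.

Call a method *invariant* if its points $x_k$, pairs $(s_k,y_k)$ and matrices $\bar H_k$ do not depend on the parameters. By the theorems of Dixon, 1972, and Powell, 1972, the classical method with exact line searches is invariant, apart from degenerate parameter values. Nazareth, 1982, Theorem 2.1, obtained invariance for arbitrary step lengths by searching along $d_{k+1}=-w_k$, provided these directions do not vanish (see also the journal version, Nazareth, 1986). His theorem does not say whether the common sequence of points approaches a minimizer.

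The convergence theory for inexact searches concerns methods that are not invariant. Stoer, 1975, proved local R-order $2^{1/n}$ for many members of the class under sufficiently accurate searches. Byrd, Nocedal and Yuan, 1987, proved global convergence on convex problems under Wolfe searches for the restricted class without DFP. Liu, Wang, Wen, Yuan and Zhang, 2026, showed that DFP can fail under such searches on a strongly convex $C^2$ function. We know of no earlier result that combines invariance, inexact searches and convergence on nonquadratic functions.

Let $\mathcal F$ be the class of $C^2$ functions for which there are constants $\mu>0$, $\Lambda$ and $L$ with

$$\mu I\le\nabla^2f(x)\le\Lambda I,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|\qquad\text{for all }x,x'. \tag{1.2}$$

Write $x^*$ for the minimizer. We first show that, for $n\ge3$, an invariant method which always updates with true differences can fail on $\mathcal F$ after a single inexact search (Theorem 2.1). This applies to Nazareth's method.

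We then keep (1.1) and the directions $-w_k$, but replace each gradient by an approximation orthogonal to the preceding direction. With a suitable safeguarded search, the method is invariant for all real parameters, and its directions vanish only at stationary points. On $\mathcal F$ it converges globally, and infinite runs converge superlinearly. With unit trial steps, for instance, the error is eventually almost squared within every $n+2$ gradient evaluations (Theorem 2.2). The method uses neither function values nor the constants in (1.2).

Predicting the gradient at a line minimum by interpolation goes back to Dixon, 1975. Corrected difference vectors occur in Davidon, 1975, and Vlček and Lukšan, 2011, and for quadratics in Ansari-Önnestam and Forsgren, 2024. Our contribution is the obstruction, together with a way of controlling the prediction error that gives invariance and fast convergence at once. We do not claim that our orders are sharp, or that they are the best among quasi-Newton methods without invariance.

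## 2. Main Results

Part (a) of the first lemma is the argument of Nazareth, 1982, and part (b) is its converse. When $p$ and $p'$ are gradients, part (c) is due to Shanno and Kettler, 1970.

**Lemma 2.1:**

(a) If $w_k$ is a multiple of $s_{k+1}$, then $M_{k+1}H_{k+1}=M_{k+1}\bar H_{k+1}$.

(b) In an invariant method, $w_k$ is a multiple of $s_{k+1}$ for every $k$.

(c) If $y_k=p'-p$, where $H_kp$ is a multiple of $s_k$ and $s_k^Tp'=0$, then $w_k=\bar H_{k+1}p'$.

**Proof:** The null space of $M_{k+1}$ is spanned by $s_{k+1}$, which gives (a). For (b), vary $\beta_k$ alone in

$$\bar H_{k+2}=M_{k+1}\bar H_{k+1}M_{k+1}^T+\rho_{k+1}s_{k+1}s_{k+1}^T+\beta_k(M_{k+1}w_k)(M_{k+1}w_k)^T.$$

Nothing else in this equation changes, so $M_{k+1}w_k=0$. In (c) we have $M_k^Tp'=p'$ and $M_kH_kp=0$. Hence $\bar H_{k+1}p'=M_kH_kp'=M_kH_ky_k$. ∎

**Theorem 2.1:** Let $n\ge3$, and let $\psi\in\mathcal F$ be any function of one variable. There are $\varphi\in\mathcal F$ on $R^{n-1}$, a point $x_1$ and a matrix $H_1>0$ such that the following holds for $f(\xi,\zeta)=\varphi(\xi)+\psi(\zeta)$.

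Take any invariant method that updates with true differences at every step. Suppose its first step is along $-H_1g(x_1)$ and misses the minimum on that line, by however little, while all later searches are exact. Then no $w_k$ vanishes, and $\inf_k\|x_k-x^*\|>0$.

**Proof:** We need $\varphi$ for which BFGS, with exact searches and initial matrix $G_1=I$, generates points $\xi_j$ and matrices $G_j$ without terminating. Such functions are known (Liu, Li and Wen, 2026, Theorem 1.1), but a direct construction is short.

Start with $\varphi_1=\|\xi\|^2/2$ and $\xi_1\ne0$. Suppose the run on $\varphi_j$ begins with nonstationary points $\xi_1,\dots,\xi_j$. The next point $\xi_{j+1}$ differs from these, since the function values decrease. If it is not stationary, put $\varphi_{j+1}=\varphi_j$. Otherwise add the term $\chi(\xi)\,c^T(\xi-\xi_{j+1})$. Here $\chi$ is smooth, has compact support, equals one near $\xi_{j+1}$, and vanishes near $\xi_1,\dots,\xi_j$. The vector $c\neq0$ is orthogonal to the $j$-th direction, and so small that the added term has $C^3$ norm at most $2^{-j-1}$.

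The new function is strongly convex, its run still begins with $\xi_1,\dots,\xi_{j+1}$, and none of these points is stationary. The limit $\varphi$ belongs to $\mathcal F$, and $\nabla\varphi(\xi_j)=\nabla\varphi_j(\xi_j)\ne0$ for all $j$. Its run is therefore the infinite sequence $\xi_j$.

Choose $\zeta_1$ different from the minimizer $\zeta^*$ of $\psi$, and put

$$x_1=(\xi_1,\zeta_1),\qquad b=\frac{\nabla\varphi(\xi_1)}{\psi'(\zeta_1)},\qquad H_1=\begin{pmatrix}I&-b\\-b^T&1+b^Tb\end{pmatrix}>0.$$

Then $H_1g(x_1)=(0,\psi'(\zeta_1))$, so $x_2=(\xi_1,\zeta_2)$ with $\zeta_2\ne\zeta^*$. Write $s_1=(0,\sigma)$ and $y_1=(0,\kappa)$. By invariance we may take all $\beta_k=0$. Since $M_1=\mathrm{diag}(I,0)$, we get $H_2=\mathrm{diag}(I,\sigma/\kappa)$ and $w_1=(-\kappa b,0)$. This is the case $j=1$ of the assertion that

$$x_{j+1}=(\xi_j,\zeta_2),\qquad H_{j+1}=\mathrm{diag}(G_j,\sigma/\kappa),$$

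and that $w_j$ is a nonzero multiple of $(G_j\nabla\varphi(\xi_j),0)$.

Assume the assertion for $j$. By Lemma 2.1(b), the next search is along $w_j$, so it ends at $(\xi_{j+1},\zeta_2)$. Both differences have last coordinate zero. The update therefore replaces $G_j$ by $G_{j+1}$, and Lemma 2.1(c), applied to the leading block, gives $w_{j+1}=(G_{j+1}\nabla\varphi(\xi_{j+1}),0)$. Hence the assertion holds for all $j$, and $\|x_k-x^*\|\ge|\zeta_2-\zeta^*|$ for $k\ge2$. By Lemma 2.1(a), the $w_k$ are the same for all parameter values. ∎

Since the directions are forced, we change the pairs. Put $p_1=g(x_1)$ and $d_1=-H_1p_1$. Iteration $k$ stops if $p_k=0$, and otherwise sets

$$u_k=d_k/\|d_k\|,\qquad\gamma_k=-p_k^Tu_k.$$

A *candidate* is a point $x_+$ with an approximate gradient $p_+$ such that

$$x_+=x_k+au_k,\qquad p_+^Tu_k=0. \tag{2.1}$$

The direction and slope to which it would lead are given by

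$$y_+=p_+-p_k,\quad M_+=I-\frac{u_ky_+^T}{\gamma_k},\quad d_+=-M_+H_ky_+,\quad\gamma_+=-\frac{p_+^Td_+}{\|d_+\|}, \tag{2.2}$$

with $\gamma_+=0$ if $d_+=0$. When a candidate is accepted, we put $x_{k+1}=x_+$, $p_{k+1}=p_+$ and $a_k=a$. We then apply (1.1), with any real $\beta_k$, to the pair

$$y_k=p_{k+1}-p_k,\qquad s_k=\begin{cases}x_{k+1}-x_k&\text{if }a_k>0,\\ d_k&\text{otherwise,}\end{cases} \tag{2.3}$$

and take $d_{k+1}=-w_k$.

**Lemma 2.2:** Whatever candidates and parameters are chosen, $\bar H_k>0$ and $d_k=-\bar H_kp_k$. In particular, $\gamma_k>0$ when $p_k\neq0$. The matrix $H_k$ may be replaced by $\bar H_k$ in (1.1b), (1.1c) and (2.2). Every candidate satisfies

$$d_+=-M_+\bar H_kp_+,\qquad -p_+^Td_+=p_+^T\bar H_kp_+. \tag{2.4}$$

**Proof:** Assume that $\bar H_k>0$, that $d_k=-\bar H_kp_k\neq0$, and that $H_k-\bar H_k$ is a multiple of $d_kd_k^T$. This holds for $k=1$ unless the method stops at once.

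Since $y_+^Tu_k=\gamma_k$, we have $M_+d_k=0$. Therefore $M_+H_k=M_+\bar H_k$ and $M_+\bar H_kp_k=0$. Together with $M_+^Tp_+=p_+$, this proves (2.4).

For the accepted candidate, $s_k$ is a positive multiple of $u_k$. So $M_k=M_+$ and $y_k^Ts_k>0$. Thus $\bar H_{k+1}$ is the BFGS update of $\bar H_k$, and it is positive definite. Lemma 2.1(c), applied to $\bar H_k$, gives $d_{k+1}=-\bar H_{k+1}p_{k+1}$. Finally, $H_{k+1}-\bar H_{k+1}=\beta_kd_{k+1}d_{k+1}^T$. ∎

Consequently, every rule for choosing candidates that involves the parameters only through (2.2) gives an invariant method, however inaccurate it is. For convergence we use the following rule.

Each $p_k$ carries an error indicator $\varepsilon_k$, starting from $\varepsilon_1=0$. Let $x\ne z$ lie on the search line. To *interpolate* a triple $(x,p,\varepsilon)$ with $z$ means to evaluate $g(z)$ and form

$$t=\frac{p^Tu_k}{(p-g(z))^Tu_k},\qquad x_+=x+t(z-x),\qquad p_+=p+t(g(z)-p), \tag{2.5a}$$

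$$\varepsilon_+=|1-t|\,\varepsilon+|t(1-t)|\,\|z-x\|^2. \tag{2.5b}$$

This is a candidate. For a fixed $\eta>0$, it *passes the test* if $t$ is defined and

$$\varepsilon_+\le\eta k^{-2}\min(\gamma_k,\gamma_+). \tag{2.6}$$

On acceptance we set $\varepsilon_{k+1}=\varepsilon_+$. Given a trial step length $\lambda_k>0$, the search runs as follows.

*Step 1.* Interpolate $(x_k,p_k,\varepsilon_k)$ with $z=x_k+\lambda_kd_k$. Accept the candidate if it passes the test, unless $k\ge n$ and the preceding $n-1$ iterations all ended in Step 1. If it is not accepted, go to Step 2 with the *base point* $v=x_+$, or with $v=z$ if $t$ is undefined.

*Step 2.* Evaluate $g(v)$ and put $h=g(v)^Tu_k$. If $h=0$, accept $(v,g(v),0)$. Otherwise interpolate $(v,g(v),0)$ with $z=v-hu_k$, and accept the candidate if it passes the test. If it fails, repeat Step 2 from a new base point $v'$ on the line with $|g(v')^Tu_k|\le|h|/2$. Use $v'=x_+$ if this point qualifies, reusing its gradient. Otherwise find $v'$ by a fixed bracketing and bisection procedure.

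We note three features of this search.

1. An iteration that ends in Step 1 costs one gradient. Step 2 is a step of Steffensen's method along the line.

2. The accepted point is in general not a line minimum. On $\mathcal F$, however, (2.6) makes its relative error tend to zero. We make no convergence claim for arbitrary Wolfe steps.

3. If iteration $k$ ends in Step 1 with trial point $z$ and $a_k>0$, then $x_{k+1}+d_{k+1}=z-\bar H_{k+1}g(z)$, by (2.5a) and $\bar H_{k+1}y_k=s_k$. A unit trial step is then the usual quasi-Newton step from $z$.

We say that a sequence $z_k$ has *R-order at least* $q>1$ if, for each $\tau\in(1,q)$, we have $\|z_k-x^*\|\le\exp(-\tau^k)$ for all large $k$.

**Theorem 2.2:** Let $x_1$, $H_1>0$, $\eta>0$ and the numbers $\lambda_k>0$ be given. Apply the method (2.1)–(2.3) with Steps 1 and 2. The $\beta_k$ are arbitrary real numbers, so $H_k$ may be singular or indefinite.

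(a) For every differentiable $f$, the method is invariant as far as it runs, and the points at which $g$ is evaluated are also independent of the parameters. We have $\bar H_k>0$, and $d_k=0$ only if $g(x_k)=0$. If every $\lambda_k$ is an exact step length, the $x_k$ are the classical BFGS iterates.

(b) Let $f\in\mathcal F$. Then one of three cases occurs: the method stops at $x^*$; or a search along a line through $x^*$ continues indefinitely, with base points tending to $x^*$; or there are infinitely many iterations. In the last case $x_k\to x^*$ and
$$\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0.$$

(c) In the last case of (b), suppose that $0<\inf\lambda_k\le\sup\lambda_k<\infty$. Then the iterates have R-order at least $2^{1/n}$. The sequence of all points at which $g$ is evaluated has R-order at least $2^{1/(n+2)}$.

**Proof of (a):** By Lemma 2.2, the search in iteration $k$ and the resulting $x_{k+1},p_{k+1},\varepsilon_{k+1},\bar H_{k+1}$ are determined by $x_k,p_k,\varepsilon_k,\bar H_k$ and the record of which earlier iterations ended in Step 1. Invariance follows by induction, and Lemma 2.2 gives $\bar H_k>0$.

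If $d_{k+1}=0$, then $p_{k+1}=0$, and acceptance requires $\varepsilon_{k+1}=0$. Every interpolation has $t\ne0$, so $\varepsilon_+=0$ forces $t=1$ and $p_+=g(x_+)$. The last equality also holds on acceptance with $h=0$. Hence $g(x_{k+1})=0$.

If $\lambda_k$ is exact, Step 1 gives $t=1$ and the candidate $(z,g(z),0)$. Step 2, if entered, has $h=0$ and accepts the same candidate. ∎

Parts (b) and (c) are proved in the next section.

## 3. Convergence Analysis

Put $A=\nabla^2f(x^*)$ and $e_k=p_k-g(x_k)$. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of the iteration, and $X\asymp Y$ if also $Y\lesssim X$.

**Lemma 3.1** (Byrd and Nocedal, 1989, Theorems 2.1 and 3.2)**:** Let the matrices $B_k^{-1}$ be generated from a positive definite matrix by BFGS updates, using any pairs with $y_k^Ts_k>0$.

(a) Suppose $y_k^Ts_k/\|s_k\|^2$ is bounded away from zero and $\|y_k\|^2/y_k^Ts_k$ is bounded. Then there is $c>0$ such that, for every $k$, at least half of the indices $j\le k$ satisfy $s_j^TB_js_j\ge c\|s_j\|\|B_js_j\|$.

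(b) Suppose $\sum\|y_k-As_k\|/\|s_k\|<\infty$, with $A$ symmetric positive definite. Then $B_k$ and $B_k^{-1}$ are bounded, and $\|(B_k-A)s_k\|/\|s_k\|\to0$.

The next theorem applies to any way of choosing candidates.

**Theorem 3.1:** Let $f\in\mathcal F$, and let an infinite run of (2.1)–(2.3), with arbitrary parameters, satisfy

$$\|e_{k+1}\|\le\nu_k\min(\gamma_k,\gamma_{k+1}). \tag{3.1}$$

(a) If $\nu_k\le\mu/(8\Lambda)$ for all large $k$, then $\|x_k-x^*\|\lesssim q^k$ for some $q\in(0,1)$. The Lipschitz condition in (1.2) is not needed for this.

(b) If $\sum\nu_k<\infty$, then $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$, and $\bar H_k$ and $\bar H_k^{-1}$ are bounded. For large $k$ we have $s_k=x_{k+1}-x_k$ and

$$\gamma_k\asymp\|p_k\|\asymp\|d_k\|\asymp\|s_k\|\asymp\|x_k-x^*\|. \tag{3.2}$$

**Proof:** Put $\omega_k=\max(\nu_{k-1},\nu_k)$, so that $\|e_k\|,\|e_{k+1}\|\le\omega_k\gamma_k$. By discarding finitely many iterations we may assume $\omega_k\le\mu/(8\Lambda)\le1/8$. Let $A_k$ be the mean of the Hessian on the segment from $x_k$ to $x_{k+1}$. Then

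$$y_k=a_kA_ku_k+e_{k+1}-e_k. \tag{3.3}$$

Since $y_k^Tu_k=\gamma_k$, it follows that

$$\frac{3\gamma_k}{4\Lambda}\le a_k\le\frac{5\gamma_k}{4\mu}. \tag{3.4}$$

Hence $s_k=a_ku_k$, $y_k^Ts_k/\|s_k\|^2\ge4\mu/5$ and $\|y_k\|\le4\Lambda\|s_k\|/3$. Also $g(x_{k+1})^Tu_k=-e_{k+1}^Tu_k$, so strong convexity gives

$$f(x_k)-f(x_{k+1})\ge\tfrac12\mu a_k^2-\omega_k\gamma_ka_k\ge\frac{3\mu}{16\Lambda^2}\gamma_k^2. \tag{3.5}$$

By Lemma 2.2, Lemma 3.1(a) applies to $B_k=\bar H_k^{-1}$. We have $B_ks_k=-\alpha_kp_k$ with $\alpha_k=a_k/\|d_k\|$. Thus $\gamma_j\ge c\|p_j\|$ for at least half of the indices $j\le k$.

Since $\|e_j\|\le\|p_j\|/8$, we have $\|p_j\|\asymp\|g(x_j)\|\asymp\|x_j-x^*\|$. Moreover $\|g(x_j)\|^2\ge2\mu(f(x_j)-f(x^*))$. By (3.5), the gap $f(x_j)-f(x^*)$ decreases at every step, and it decreases by a fixed factor at the indices just found. This proves (a).

Under the hypothesis of (b), equations (3.3) and (3.4) give

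$$\|y_k-As_k\|/\|s_k\|\lesssim\|x_k-x^*\|+\|x_{k+1}-x^*\|+\omega_k,$$

which is summable by (a). Lemma 3.1(b) bounds $\bar H_k$ and its inverse, and (3.2) follows. The same lemma gives

$$p_{k+1}-(1-\alpha_k)p_k=y_k-B_ks_k=o(\gamma_k).$$

Taking the inner product with $u_k$ shows that $\alpha_k\to1$. Hence $\|p_{k+1}\|=o(\|p_k\|)$, and (3.2) completes the proof. ∎

For example, one may take $p_+=g(x_+)-(g(x_+)^Tu_k)u_k$, for which (3.1) can be checked directly. Part (a) then covers the DFP parameter on all $C^2$ functions with $\mu I\le\nabla^2f\le\Lambda I$. This class contains the counterexamples to classical DFP mentioned in Section 1.

**Proof of Theorem 2.2(b):** For $\Gamma(t)=g(x+t(z-x))$ and any real $t$,

$$\Gamma(t)-(1-t)\Gamma(0)-t\Gamma(1)=t\int_0^1\big(\Gamma'(t\theta)-\Gamma'(\theta)\big)\,d\theta.$$

The right side has norm at most $\frac12L|t(1-t)|\|z-x\|^2$. By (2.5) and induction, every candidate therefore satisfies

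$$\|p_+-g(x_+)\|\le\tfrac12L\varepsilon_+. \tag{3.6}$$

In Step 2 with $h\neq0$, the number $t$ is defined and lies in $[1/\Lambda,1/\mu]$. Hence every candidate of Step 2 satisfies

$$\|x_+-v\|\lesssim|h|,\qquad\|p_+-g(v)\|\lesssim|h|,\qquad\varepsilon_+\lesssim h^2. \tag{3.7}$$

The slope of $f$ along the line is continuous and strictly increasing, and it has a zero $v^\circ$. So each new base point is found after finitely many evaluations.

If Step 2 is repeated indefinitely, then $h\to0$, $v\to v^\circ$, $p_+\to g(v^\circ)$ and $\varepsilon_+\to0$. If $g(v^\circ)\ne0$, then (2.4) shows that $\gamma_+$ has a positive limit, so the test is eventually passed. An endless search thus has $v^\circ=x^*$.

If the method stops, it stops at $x^*$ by part (a). If there are infinitely many iterations, (2.6) and (3.6) give (3.1) with $\nu_k=L\eta/(2k^2)$, and Theorem 3.1(b) applies. ∎

For part (c) we need a stable form of quadratic termination. Deducing rates from quadratic termination is a classical idea; see Burmeister, 1973, and Stoer, 1975. The version below allows absolute errors in the gradients, and it does not assume linear independence of the steps.

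**Lemma 3.2:** Let $A>0$. Let $p_1,\dots,p_{n+1}$ and nonzero $s_1,\dots,s_n$ be vectors in $R^n$, and put $y_i=p_{i+1}-p_i$. Let $G_1$ be symmetric, and let $G_{i+1}$ be the BFGS update of $G_i$ with the pair $(s_i,y_i)$. Suppose that, for $1\le i\le n$,

$$s_i=-\alpha_iG_ip_i,\qquad0<\alpha_i\le K,\qquad\|G_i\|\le K,\qquad p_{i+1}^Ts_i=0,$$

$$\|p_i\|,\|y_i\|\le K\|s_i\|,\qquad y_i^Ts_i\ge\|s_i\|^2/K,\qquad\|y_i-As_i\|\le E.$$

Then $\|p_{n+1}\|\le CE$, where $C$ depends only on $K$, $n$ and $A$.

**Proof:** All constants in this proof depend only on $K,n,A$. Put $\sigma_i=\|s_i\|$. Then $\|p_{i+1}\|\lesssim\sigma_i$, and so $\sigma_j\lesssim\sigma_i$ for $i\le j$. Also $\rho_j\lesssim\sigma_j^{-2}$ and $\|M_j\|\lesssim1$. We prove by induction on $j$ that

$$|p_j^Ts_i|\lesssim E\sigma_i,\qquad\|G_jy_i-s_i\|\lesssim E\sigma_i/\sigma_{j-1}\qquad(i<j\le n+1). \tag{3.8}$$

Both left sides vanish when $i=j-1$. Assume (3.8) for some $j\le n$, and let $i<j$. Then

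$$|y_i^Ts_j|=\alpha_j\,|s_i^Tp_j+(G_jy_i-s_i)^Tp_j|\lesssim E\sigma_i.$$

Using $\|y_i-As_i\|\le E$ and then $\|y_j-As_j\|\le E$, we obtain

$$|s_i^TAs_j|\lesssim E\sigma_i,\qquad|s_i^Ty_j|\lesssim E\sigma_i. \tag{3.9}$$

Since $p_{j+1}=p_j+y_j$, the first bound in (3.8) follows for $j+1$. For the second, write

$$G_{j+1}y_i-s_i=M_j(G_jy_i-s_i)+\rho_j(y_i^Ts_j)(s_j-M_jG_jy_j)-\rho_j(s_i^Ty_j)s_j.$$

Each term has norm $\lesssim E\sigma_i/\sigma_j$. This completes the induction.

Let $U$ be the square matrix with columns $s_i/\sigma_i$. By (3.8), $\|U^Tp_{n+1}\|\lesssim E$. By (3.9), the off-diagonal entries of $U^TAU$ are $O(E/\sigma_n)$, while its diagonal entries are at least the least eigenvalue of $A$. So there is $c>0$ such that $E\le c\sigma_n$ implies $\|U^{-1}\|\lesssim1$, and hence $\|p_{n+1}\|\lesssim E$. If instead $E>c\sigma_n$, then $\|p_{n+1}\|\lesssim\sigma_n\lesssim E$. ∎

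**Proof of Theorem 2.2(c):** We take $k$ large throughout, so that (3.2) holds. Recall also that $\|e_k\|=o(\gamma_k)$.

*Estimates for Step 1.* For some $\theta\in[\mu,\Lambda]$,

$$(g(z)-p_k)^Tu_k=\theta\lambda_k\|d_k\|-e_k^Tu_k\asymp\gamma_k.$$

Thus $t$ is positive and $t\asymp1$. The points $z$ and $x_+$ lie within $O(\|p_k\|)$ of $x^*$, and

$$a\asymp\|p_k\|,\qquad\|p_+\|\lesssim\|p_k\|,\qquad\varepsilon_+\lesssim\varepsilon_k+\|p_k\|^2. \tag{3.10}$$

*Estimates for Step 2.* Put $r=\|v-x^*\|$, so that $|h|\le\Lambda r$. By (3.7), the points $z$ and $x_+$ lie within $O(r)$ of $x^*$, and

$$\|p_+\|\lesssim r,\qquad\varepsilon_+\lesssim r^2. \tag{3.11}$$

The first base point of iteration $k$ has $r\lesssim\|p_k\|$. Let its slope be $h_0$. Later base points of the same iteration have $|h|\le|h_0|$, so they lie within $2|h_0|/\mu$ of the first. Hence all of them have $r\lesssim\|p_k\|$.

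By (3.6) and (3.7), $|g(x_+)^Tu_k|\lesssim h^2$, so this slope is at most $|h|/2$ in modulus for large $k$. Bisection is therefore no longer used, and the point $x_+$ of each rejected candidate becomes the next base point.

*Candidates that fail the test.* Every candidate in iteration $k$ has $\|p_+\|\lesssim\|p_k\|\asymp\gamma_k$. Therefore $\|M_+\|\lesssim1$, and (2.4) gives $\|p_+\|\lesssim\gamma_+$. If (2.6) fails, it follows that $\|p_+\|\lesssim k^2\varepsilon_+$. By (3.6),

$$\|x_+-x^*\|\lesssim k^2\varepsilon_+. \tag{3.12}$$

*Successive base points.* Number the base points of the whole run as $v_1,v_2,\dots$. Let $v_j$ occur in iteration $k_j$, and put $r_j=\|v_j-x^*\|$. Then $k_j\to\infty$ and $k_j\le k_{j+1}\le k_j+n$. We claim that

$$r_{j+1}\lesssim k_j^2r_j^2. \tag{3.13}$$

If the candidate formed from $v_j$ is rejected, this follows from (3.11) and (3.12).

Suppose it is accepted, and put $m=k_j+1$ and $\ell=k_{j+1}\le m+n-1$. Iterations $m,\dots,\ell-1$ end in Step 1, and $v_{j+1}$ is the point $x_+$ formed in Step 1 of iteration $\ell$. Start from (3.11) and apply (3.10) at most $n$ times. This shows that all these candidates of Step 1 have $\|p_+\|\lesssim r_j$ and $\varepsilon_+\lesssim r_j^2$, and that all the points involved lie within $O(r_j)$ of $x^*$.

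If the last of these candidates fails the test, (3.12) gives (3.13). Otherwise $\ell=m+n-1$. We then apply Lemma 3.2 to the matrices $\bar H_m,\dots,\bar H_\ell$, the $n-1$ accepted pairs, and the final pair $(x_+-x_\ell,\,p_+-p_\ell)$. By (3.2) and (3.10), its hypotheses hold with $K$ independent of $j$. The identity (3.3) also holds for the final pair, so (1.2) and (3.6) allow us to take $E\lesssim r_j^2$. The lemma gives $\|p_+\|\lesssim r_j^2$, and (3.6) gives $r_{j+1}\lesssim r_j^2$. This proves (3.13).

*The orders.* By Theorem 3.1(a), $r_j\lesssim\|p_{k_j}\|\lesssim q^{k_j}$. For each $\delta\in(0,1)$, (3.13) therefore gives $r_{j+1}\le r_j^{2-\delta}$ for large $j$. Consequently $r_j\le\exp(-c(2-\delta)^j)$ for some $c>0$ and all large $j$.

An iterate $x_k$ with $k_j<k\le k_{j+1}$ lies within $O(r_j)$ of $x^*$, and $k\le n(j+1)$. This gives the order $2^{1/n}$.

From $v_j$ up to, but excluding, $v_{j+1}$, the gradient is evaluated at most twice in Step 2 and at most $n$ times in Step 1. All these evaluations are at points within $O(r_j)$ of $x^*$. This gives the order $2^{1/(n+2)}$. ∎

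## 4. Specialization to Quadratic Functions

For a quadratic, the iterates are independent of the trial step lengths as well as the parameters.

**Theorem 4.1:** Let $f$ be a strictly convex quadratic. For all $\beta_k$, $\lambda_k>0$ and $\eta>0$, the method of Theorem 2.2 generates the iterates of the conjugate gradient method preconditioned by $H_1$. It reaches $x^*$ in at most $n$ iterations. The same points result if every candidate of Step 1 is accepted, and then at most $n+1$ gradients are evaluated.

**Proof:** We may take $L=0$ in (3.6), so every candidate has $p_+=g(x_+)$. In Step 1 the number $t$ is defined, because $p_k=g(x_k)$ and $f$ is strictly convex. By (2.1), $x_+$ is the exact line minimum. Step 2, if entered, has $h=0$ and leaves $x_+$ and $p_+$ unchanged.

By Lemma 2.2, the iterates are those of BFGS with exact searches. On a strictly convex quadratic these are the preconditioned conjugate gradient iterates (Nazareth, 1979), which terminate within $n$ steps. Step 1 uses one gradient per iteration, in addition to $g(x_1)$. ∎

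Multiplying a pair $(s_k,y_k)$ by a nonzero scalar leaves (1.1b) unchanged and only rescales $w_k$. On a quadratic, our directions are therefore parallel to those of Nazareth, 1982, which he identified with the three-term recurrence of Nazareth, 1977. The two methods differ in their points. His iterates retain each line search error until a separate correction is made, whereas the interpolation (2.5) removes that error at once.

## REFERENCES

Ansari-Önnestam, A. and A. Forsgren (2024), "Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems", arXiv:2407.03072.

Broyden, C.G. (1970), "The convergence of a class of double-rank minimization algorithms", Journal of the Institute of Mathematics and its Applications, 6, 76-90.

Burmeister, W. (1973), "Die Konvergenzordnung des Fletcher-Powell-Algorithmus", Zeitschrift für Angewandte Mathematik und Mechanik, 53, 693-699.

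Byrd, R.H. and J. Nocedal (1989), "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM Journal on Numerical Analysis, 26, 727-739.

Byrd, R.H., J. Nocedal and Y. Yuan (1987), "Global convergence of a class of quasi-Newton methods on convex problems", SIAM Journal on Numerical Analysis, 24, 1171-1190.

Davidon, W.C. (1975), "Optimally conditioned optimization algorithms without line searches", Mathematical Programming, 9, 1-30.

Dixon, L.C.W. (1972), "Quasi-Newton algorithms generate identical points", Mathematical Programming, 2, 383-387.

Dixon, L.C.W. (1975), "Conjugate gradient algorithms: quadratic termination without linear searches", Journal of the Institute of Mathematics and its Applications, 15, 9-18.

Liu, B., C. Li and Z. Wen (2026), "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596.

Liu, B., Z. Wang, Z. Wen, Y. Yuan and L. Zhang (2026), "On the nonconvergence of the DFP method", arXiv:2608.21708.

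Nazareth, L. (1977), "A conjugate direction algorithm without line searches", Journal of Optimization Theory and Applications, 23, 373-387.

Nazareth, L. (1979), "A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms", SIAM Journal on Numerical Analysis, 16, 794-800.

Nazareth, L. (1982), "Analogues of Dixon's and Powell's theorems for unconstrained minimization with inexact line searches", Working Paper WP-82-100, IIASA, Laxenburg.

Nazareth, J.L. (1986), "Analogues of Dixon's and Powell's theorems for unconstrained minimization with inexact line searches", SIAM Journal on Numerical Analysis, 23, 170-177.

Powell, M.J.D. (1972), "Unconstrained minimization and extensions for constraints", Report T.P. 495, Atomic Energy Research Establishment, Harwell.

Shanno, D.F. and P.C. Kettler (1970), "Optimal conditioning of quasi-Newton methods", Mathematics of Computation, 24, 657-664.

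Stoer, J. (1975), "On the convergence rate of imperfect minimization algorithms in Broyden's β-class", Mathematical Programming, 9, 313-335.

Vlček, J. and L. Lukšan (2011), "A conjugate directions approach to improve the limited-memory BFGS method", Technical Report V-1120, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague.
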